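\documentclass{article}
\usepackage{amsmath,amssymb,amsthm}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}
\newcommand{\E}{\operatorname{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\so}{\mathfrak{so}}
\newcommand{\Var}{\operatorname{Var}}
\newcommand{\eps}{\varepsilon}

\begin{document}

\title{\textbf{A short proof of convergence for annealed antithetic variates}}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Del Ba\~no Rollin and L\'azaro-Cam\'{\i} proposed an annealing algorithm that
searches for the orthogonal matrix $A$ minimising
$\operatorname{Cov}(f(\xi),f(A\xi))$, where $\xi$ is a standard Gaussian vector.
They derived its convergence from a general theorem of Fang, Gong and Qian. We
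give a short direct proof that quotes no result on annealing. It covers every
step exponent $0<\gamma<1$, every cooling constant above the critical depth, and
any set of minima. We also shorten the proofs of the limit theorems for the
associated Monte Carlo estimator.
\end{abstract}

\section{Introduction}

Pricing a derivative by simulation means estimating $m=\E[f(\xi)]$, where
$f:\R^N\to\R$ is the payoff and $\xi$ is a standard Gaussian vector. Since $A\xi$
has the law of $\xi$ for each $A\in O(N)$, one may average
$\frac12(f(\xi)+f(A\xi))$ in place of $f(\xi)$. The choice $A=-\mathrm{Id}$ gives
the classical {\bfseries\itshape antithetic variates} \cite{HM}. The variance is
smallest when $A$ minimises
\[
\overline U(A)=\E[f(\xi)f(A\xi)].
\]
Del Ba\~no Rollin and L\'azaro-Cam\'{\i} \cite{BL} look for such a matrix by
stochastic gradient descent with steps $n^{-\gamma}$ and added noise at temperature
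$d/((1-\gamma)\ln n)$. Their main theorem says that, if $d$ exceeds a critical
depth $d^*$, the iterates approach in probability the minima of $\overline U$ on
the component of $O(N)$ where they start. Its proof consists in checking the
hypotheses of an annealing theorem from \cite{FGQ}, which carries all the
difficulty.

Here we prove the result directly. Over its last $n^\beta$ steps, $\beta<1$, the
algorithm stays next to a diffusion at a \emph{fixed} temperature whose drift has
an error of size $\delta$, a negative power of $n$. This error acts during a long
time $T\le n$. The usual $L^2$ or entropy estimates need $\delta T^{1/2}$ to be
small, which restricts $\gamma$ and $d$. Our main observation is that in $L^p$ the
cost is only $\delta T^{1/p}$, up to powers of $\ln n$. Taking $p$ large removes
the restriction.

The proof needs no large deviation theory, no logarithmic Sobolev inequality and
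no information about critical points. Besides the formulas of It\^o and Girsanov
it uses three classical inequalities, stated in the Appendix.

The integrability required of $f$ is left implicit in \cite{BL}. We spell it out
as two conditions, \textbf{H1} and \textbf{H2}. The payoffs studied in \cite{BL}
satisfy both, and we show that the theorem is false if either is omitted.

\subsection{Contents}

Section \ref{sec:anneal} is the core of the paper and proves convergence of
annealing in Euclidean space. Section \ref{sec:lie} differentiates $\overline U$
in exponential coordinates, and Section \ref{sec:main} deduces the main result,
Theorem \ref{thm:main}. The remaining sections are complements. Section
\ref{sec:ex} tests the hypotheses on examples, and Section \ref{sec:mc} treats the
estimator that updates the matrix during the simulation.

\subsection{Notation}

Euclidean norms are written $|\cdot|$. Constants $C$, and those implicit in
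$O(\cdot)$, may change from line to line. They never depend on $n$, on the small
parameters $h$ and $\eps$, on time, or on test functions. The exponents $p\ge2$
and $q=p/(p-1)$ are always conjugate. For a continuous function $V$ that attains
its minimum, the {\bfseries\itshape critical depth} is
\begin{equation}\label{eq:depth}
d^*(V)=2\sup_x\,\inf_\Gamma\Big(\max_\Gamma V-V(x)\Big),
\end{equation}
where $\Gamma$ runs over the paths from $x$ to some global minimum of $V$.

\section{Simulated annealing with noisy gradients}\label{sec:anneal}

\subsection{The discrete scheme}

The role of the depth was identified by Hajek \cite{Haj} for finite chains.
Holley, Kusuoka and Stroock \cite{HKS} treated diffusions through a spectral gap
estimate. Recursions with noisy gradients were studied by Gelfand and Mitter
\cite{GM} for steps of order $1/n$, and in \cite{FGQ} for the steps used here.
Among later proofs, that of Tang and Zhou \cite{TZ} rests on the Eyring--Kramers
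law; it concerns exact gradients, $\gamma>1/2$, and Morse functions with one global
minimum. Wang and Zhu \cite{WZ} allow degenerate minima for an implicit scheme
with exact gradients, under a relaxation hypothesis that a nonglobal well can
violate.

We borrow several devices. Freezing the temperature on a final time interval goes
back to \cite{CHS} and is also used in \cite{WZ}. The passage to a torus is as in
\cite{FT}. Lemma \ref{lem:relax} adapts the path argument and the $L^p$ estimates
of \cite{HKS}. Binding two processes by a feedback drift is a familiar coupling
technique \cite{Hai}. The weight $u^{q-2}|\nabla u|^2$ behind Lemma
\ref{lem:grad} is Stein's \cite{St}, and \cite{CCFR} uses it to improve gradient
bounds by taking $q<2$. We have not seen elsewhere the decay $t^{-1/q}$ of that
lemma, or its use in annealing.

Let $V:\R^\ell\to\R$ be locally Lipschitz and let $b$ be a Borel vector field equal
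to $\nabla V$ almost everywhere. Fix $0<\gamma<1$, $d>0$ and $Y_1\in\R^\ell$. For
$k\ge2$ put $r_k=k^{-\gamma}$, $h_k=d/((1-\gamma)\ln k)$ and
\begin{equation}\label{eq:scheme}
Y_k=Y_{k-1}-r_k\big(b(Y_{k-1})+\eta_k\big)+\sqrt{r_kh_k}\,\zeta_k,
\qquad \eta_k=\eta(Y_{k-1},\xi_k).
\end{equation}
Here $\eta$ is a Borel function, and the $\xi_k\in\R^N$ and $\zeta_k\in\R^\ell$ are
independent standard Gaussian vectors.

\begin{theorem}\label{thm:anneal}
Suppose that
\begin{description}
\item[A1.] $b(y)-2y$ is bounded;
\item[A2.] $\langle b(x)-b(y),x-y\rangle\ge-\kappa|x-y|^2$ for some $\kappa\ge0$
and all $x,y$;
\item[A3.] $\E[\eta(y,\xi)]=0$ for all $y$, and
$\sup_y\E|\eta(y,\xi)|^{1/\gamma}<\infty$.
\end{description}
If $d>d^*(V)$, then $V(Y_n)\to\min V$ in probability.
\end{theorem}

By \textbf{A1}, $V(y)-|y|^2$ is Lipschitz, so $V$ has compact sublevel sets. We
first prove a continuous analogue of the theorem.

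\subsection{Continuous dynamics at a fixed temperature}

Fix a Lipschitz function $W$ with $\min W=0$ on a torus
$\R^\ell/\Lambda\mathbb Z^\ell$. For $0<\eps\le h\le1$, let $W^\eps$ be its
convolution with a smooth probability density supported in the ball of radius
$\eps$. Set
\[
L=\tfrac h2\Delta-\nabla W^\eps\cdot\nabla,\qquad P_t=e^{tL},\qquad
d\mu=e^{-2W^\eps/h}\,dx .
\]
The measure $\mu$ is not normalised, and its density is within constant factors of
$e^{-2W/h}$. Norms $\|\cdot\|_p$ refer to $\mu$. We have
\begin{equation}\label{eq:ibp}
-\int v\,Lu\,d\mu=\frac h2\int\nabla u\cdot\nabla v\,d\mu ,
\end{equation}
so $P_t$ is a symmetric Markov semigroup and contracts every $L^p(\mu)$.

\begin{lemma}\label{lem:grad}
For $1<q\le2$, $t>0$ and smooth $\phi$,
\[
\|\nabla P_t\phi\|_q\le C\,(h^{\ell+1}t)^{-1/q}\,\|\phi\|_q .
\]
\end{lemma}

\begin{proof}
Let $u=P_t\phi$ and $a\in\R$. The functions
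$\psi_j(s)=\int_0^s\min(j,|z-a|^{q-2})\,dz$ satisfy
$|\psi_j(s)|\le\frac2{q-1}|s|^{q-1}$. Take $v=\psi_j(u)$ in \eqref{eq:ibp} and let
$j\to\infty$. By H\"older's inequality and \eqref{eq:stein},
\[
J(a):=\int_{\{u\ne a\}}|u-a|^{q-2}|\nabla u|^2\,d\mu
\le\frac Ch\,\|u\|_q^{q-1}\|Lu\|_q\le\frac C{ht}\,\|\phi\|_q^q ,
\]
uniformly in $a$.

Cut the torus into $O(h^{-\ell})$ cubes of side at most $h$. Let $Q$ be one of
them, $a$ the Lebesgue mean of $u$ on $Q$, and $I=\int_Q|\nabla u|^q\,d\mu$. The
density of $\mu$ varies by a bounded factor on $Q$, so Poincar\'e's inequality
gives $\int_Q|u-a|^q\,d\mu\le CI$. As $\nabla u=0$ almost everywhere on $\{u=a\}$,
H\"older's inequality yields
\[
I\le J(a)^{q/2}\Big(\int_Q|u-a|^q\,d\mu\Big)^{1-q/2}\le J(a)^{q/2}(CI)^{1-q/2}.
\]
Thus $I\le CJ(a)$, and it remains to sum over the cubes.
\end{proof}

The next lemma is the only estimate that uses the depth.

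\begin{lemma}\label{lem:relax}
Fix $D>d^*(W)$, $\alpha>0$ and $p\ge2$. For small $h$, all $t\ge e^{D/h}$ and all
probability densities $\rho\in L^p(\mu)$,
\[
\|P_t\rho\|_p\le Ce^{\alpha/(qh)}+\tfrac14\|\rho\|_p .
\]
\end{lemma}

\begin{proof}
Take $d^*(W)<D'<D$. Given $x$, cover a nearly optimal path in \eqref{eq:depth} by
finitely many small balls. This gives a connected union of balls $O$ that contains
a zero of $W$ and a ball $O'$ around $x$, with $2\sup_OW\le2\inf_{O'}W+D'$. By
Poincar\'e's inequality, for smooth $v$,
\[
\int_Ov^2\,dx\le C\int_O|\nabla v|^2\,dx
+C\Big(\int_{O\cap\{W<\alpha/4\}}|v|\,dx\Big)^2 .
\]
Multiply by $\exp(-2\inf_{O'}W/h)\le1$ and sum over finitely many $O'$ that cover
the torus. The result is
\[
\|v\|_2^2\le Ce^{D'/h}\|\nabla v\|_2^2+M\|v\|_1^2,\qquad M=Ce^{\alpha/h}.
\]
Now put $G(t)=\|P_t\rho\|_p$ and $v=(P_t\rho)^{p/2}$, which is smooth for $t>0$.
Then $\|v\|_2^2=G^p$. Since $\|P_t\rho\|_1=1$, H\"older's inequality gives
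$\|v\|_1^2\le G^{p-q}$. By \eqref{eq:ibp},
\[
(G^p)'=-\frac{2h}q\|\nabla v\|_2^2\le-C^{-1}he^{-D'/h}\,G^p\,(1-MG^{-q}).
\]
So $G$ is nonincreasing, and as long as $G^q\ge2M$ it decays exponentially at rate
at least $C^{-1}he^{-D'/h}$. The claim follows because $he^{(D-D')/h}\to\infty$.
\end{proof}

\begin{lemma}\label{lem:cont}
Fix $D>d^*(W)$ and $\alpha,c,C_0>0$, and let $\tau\ge e^{D/h}$. Suppose that, on
$[0,\tau]$,
\[
dX_t=\big(-\nabla W^\eps(X_t)+w_t\big)\,dt+\sqrt h\,dB_t ,
\]
where $B$ is a Brownian motion, $w$ is progressively measurable with
$|w_t|\le e^{-c/h}$, and $X_0$ has Lebesgue density at most $e^{C_0/h}$ on the
torus. Then $\PP(W(X_\tau)\ge\alpha)\to0$ as $h\to0$, uniformly in $\eps$, $\tau$
and $X$.
\end{lemma}

\begin{proof}
Take $d^*(W)<D'<D$ and $p>\max(2,D'/c)$. Cut $[0,\tau]$ into
$j\ge\frac12e^{(D-D')/h}$ intervals of equal length $T\in[e^{D'/h},2e^{D'/h}]$. Let
$\rho_t$ be the $\mu$-density of $X_t$ and put $F(t)=\|\rho_t\|_p$, so that
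$F(0)\le e^{C/h}$.

These densities exist and $F$ is bounded on $[0,\tau]$. Indeed, Girsanov's theorem
removes $w$ under a measure $\mathbb Q$ with $d\PP/d\mathbb Q\in L^p(\mathbb Q)$,
and hence
$\E|\phi(X_t)|\le\|d\PP/d\mathbb Q\|_{L^p(\mathbb Q)}\|\rho_0\|_\infty^{1/q}\|\phi\|_q$.

Let $[s,s+T]$ be one of the intervals and $t$ a point in it. For smooth $\phi$,
It\^o's formula gives
\[
\E[\phi(X_t)]=\int\phi\,P_{t-s}\rho_s\,d\mu
+\int_s^t\E\big[w_{t'}\cdot\nabla P_{t-t'}\phi(X_{t'})\big]\,dt' .
\]
Apply Lemma \ref{lem:grad} and take the supremum over $\|\phi\|_q\le1$:
\[
F(t)\le\|P_{t-s}\rho_s\|_p+\theta\sup_{[s,s+T]}F,\qquad
\theta=Ce^{-c/h}h^{-(\ell+1)/q}\,T^{1/p}.
\]
By the choice of $p$, we have $\theta\le1/8$ for small $h$. It follows first that
$\sup_{[s,s+T]}F\le2F(s)$, and then, by Lemma \ref{lem:relax}, that
\[
F(s+T)\le Ce^{\alpha/(qh)}+\tfrac12F(s).
\]
Therefore $F(\tau)\le2Ce^{\alpha/(qh)}+2^{-j}e^{C/h}$, and the last term tends to
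zero. Finally,
\[
\PP(W(X_\tau)\ge\alpha)\le F(\tau)\,\mu(W\ge\alpha)^{1/q}\le Ce^{-\alpha/(qh)}.
\qedhere
\]
\end{proof}

\subsection{Proof of Theorem \ref{thm:anneal}}

Assume $\min V=0$. Fix $\alpha>0$, then $D\in(d^*(V),d)$, and then $\beta<1$ with
$\beta-\gamma>(1-\gamma)D/d$. For large $n$ put
\[
h=h_n,\qquad \eps=n^{-\gamma(1-\beta)/4},\qquad n_0=n-\lceil n^\beta\rceil,\qquad
t_k=\sum_{n_0<j\le k}r_j,\qquad \tau=t_n .
\]
Then $\eps\le h$ and $\tau\ge n^{\beta-\gamma}\ge e^{D/h}$. We may suppose that
$\sqrt{r_k}\,\zeta_k=B_{t_k}-B_{t_{k-1}}$ for $n_0<k\le n$, where $B$ is a Brownian
motion independent of $Y_{n_0}$ and all the $\xi_k$.

\medskip\noindent\emph{Step 1: the errors are small.}
With probability tending to one, $B$ oscillates by at most $\eps$ on each
$[t_{k-1},t_k]$, and for all $n_0\le i<k\le n$ with $t_k-t_i\le2$,
\begin{equation}\label{eq:good}
\begin{gathered}
\sqrt h\,|B_{t_k}-B_{t_i}|\le C,\qquad
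\Big|\sum_{i<j\le k}(\sqrt{h_j}-\sqrt h)\sqrt{r_j}\,\zeta_j\Big|\le\eps,\\
\Big|\sum_{i<j\le k}r_j\eta_j\Big|\le C\eps .
\end{gathered}
\end{equation}
All but the last claim follow from Gaussian tail bounds and a union over at most
$n^2$ pairs, because $h=O(1/\ln n)$ and both $\sqrt{r_j}$ and
$\sqrt{h_j}-\sqrt h$ are $O(\eps^2)$.

For the last one, split $r_j\eta_j$ according to whether its norm exceeds $\eps^3$,
and centre both parts conditionally on the past of the recursion. By \textbf{A3},
$\E|r_j\eta_j|^{1/\gamma}\le C/n$. The expected sum of the norms of all the large
parts is therefore at most $Cn^{\beta-1}\eps^{3-3/\gamma}\le C\eps^3$, and Markov's
inequality disposes of them. The small parts are martingale differences bounded by
$2\eps^3$, with conditional variances at most $C\eps^3r_j$. By
\eqref{eq:bernstein}, a coordinate of their sum over $(i,k]$ exceeds $\eps$ in
modulus with probability at most $2e^{-1/(C\eps)}=o(n^{-2})$.

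\medskip\noindent\emph{Step 2: reduction to a torus.}
By \textbf{A1} the recursion has the form
\begin{equation}\label{eq:linear}
Y_k=(1-2r_k)Y_{k-1}+O(r_k)-r_k\eta_k+\sqrt{r_kh_k}\,\zeta_k .
\end{equation}
The function $\chi(y)=\sqrt{1+|y|^2}$ is convex with bounded first and second
derivatives. Hence $\E\chi(Y_k)\le(1-2r_k)\E\chi(Y_{k-1})+Cr_k$ for large $k$, and
$\sup_k\E|Y_k|<\infty$. When \eqref{eq:good} holds, solving \eqref{eq:linear} and
summing by parts gives $|Y_k|\le e^{-2(t_k-t_i)}|Y_i|+C$ for $0\le t_k-t_i\le2$.
Iterating over blocks of duration between $1$ and $2$, we get
$|Y_k|\le|Y_{n_0}|+C$.

So there is a constant $K$ such that, for large $n$, the following event
$\mathcal G$ has probability at least $1-\alpha$: the bounds of Step 1 hold, and
$|Y_k|\le K$ for $n_0\le k\le n$.

Choose $V_0>\max_{|y|\le K+1}V$ and a cube whose interior contains $\{V\le V_0\}$.
Let $W$ be the periodic extension of $\min(V,V_0)$ from that cube. Then
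$d^*(W)\le d^*(V)$. Indeed, no climb is needed from a point where $W=V_0$, and from
any other point we can project paths from $\R^\ell$, since $W\le V$.

\medskip\noindent\emph{Step 3: a diffusion that follows the algorithm.}
Set $Y(t)=Y_k$ for $t_k\le t<t_{k+1}$. Define $H_t$ for $0\le t\le\tau$ by
\[
Y(t)=Y(0)-\int_0^tb(Y(s))\,ds+\sqrt h\,B_t+H_t ,
\]
and let $H_t=0$ for $t<0$. On $\mathcal G$ we have $|H_t-H_s|\le C\eps$ whenever
$|t-s|\le1$. The continuous process $y_t=Y(t)-H_t+\int_{t-1}^tH_s\,ds$ thus
satisfies, on $\mathcal G$,
\[
y_t=Y(t)+O(\eps),\qquad dy_t=\big(-b(Y(t))+O(\eps)\big)\,dt+\sqrt h\,dB_t .
\]
Let $\Pi$ be the nearest point projection onto the ball of radius
$\delta=\eps^{1/3}$ about $0$. Take $X_0-Y(0)$ uniform in the ball of radius
$\eps$, independently of everything else, and solve
\[
dX_t=\big(-\nabla W^\eps(X_t)-(\kappa+1)\,\Pi(X_t-y_t)\big)\,dt+\sqrt h\,dB_t .
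\]
The drift is Lipschitz in $X_t$. All these processes are adapted to the filtration
of $B$ enlarged by $X_0$, $Y_{n_0}$ and the $\xi_k$. Since $\eps$ is a fixed power
of $e^{-1/h}$, Lemma \ref{lem:cont} gives $\PP(W(X_\tau)\ge\alpha)\to0$.

Put $z_t=X_t-y_t$ and work on $\mathcal G$. As long as $|z_t|\le\delta$, the vector
$\nabla W^\eps(X_t)$ is an average of values $b(x)$ with $|x|\le K+1$ and
$x-Y(t)=z_t+O(\eps)$. The Brownian terms cancel in $z$, so \textbf{A2} gives
\[
\tfrac12\tfrac d{dt}|z_t|^2\le\kappa|z_t|^2-(\kappa+1)|z_t|^2+C\eps
=-|z_t|^2+C\eps .
\]
Hence $|z_t|^2\le C\eps<\delta^2$ throughout $[0,\tau]$. In particular
$V(Y_n)=W(Y_n)\le W(X_\tau)+C\delta$ on $\mathcal G$. We conclude that
$\limsup_n\PP(V(Y_n)>2\alpha)\le\alpha$, and $\alpha$ was arbitrary. \qed

\section{Exponential coordinates}\label{sec:lie}

Give $\so(N)$ the scalar product $\frac12\operatorname{trace}(XY^\top)$. The
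matrices $E_{ij}=e_ie_j^\top-e_je_i^\top$, $i<j$, form an orthonormal basis. Fix
$A_0\in O(N)$ and let $\varphi(Y)=e^YA_0$. The derivative of $\varphi$ in the
direction $E$ is $J_Y(E)\varphi(Y)$, where
\[
J_Y(E)=\int_0^1e^{sY}Ee^{-sY}\,ds
\]
is the map called $T_Y\varphi^{sc}$ in \cite{BL}. Since $e^{sY}$ is orthogonal,
$|J_Y(E)|\le|E|$. Thus $e^Y$, and with it $J_Y$, is a bounded Lipschitz function of
$Y$ on all of $\so(N)$. The sample gradient used by the algorithm is
\[
Z(Y,\xi)=f(\xi)\sum_{i<j}\big(\nabla f(A\xi)^\top J_Y(E_{ij})A\xi\big)E_{ij},
\qquad A=\varphi(Y).
\]
Our conditions on the payoff are the following.
\begin{description}
\item[H1.] $f\in W^{1,1}_{\rm loc}(\R^N)$, for instance $f$ is locally Lipschitz,
and $\E[f(\xi)^2+|\xi|^2|\nabla f(\xi)|^2]<\infty$.
\item[H2.] $\sup_Y\E|Z(Y,\xi)|^{1/\gamma}<\infty$.
\end{description}
For $\gamma\ge1/2$, a bounded second moment is enough for \textbf{H2}.

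\begin{lemma}\label{lem:lie}
Under \textbf{H1}, the function $\overline U\circ\varphi$ has gradient
$\E[Z(Y,\xi)]$, and this gradient is bounded and Lipschitz.
\end{lemma}

\begin{proof}
Work in $L^2$ of the Gaussian measure, on which $O(N)$ acts continuously by
isometries. For $X\in\so(N)$, the function $\partial_Xf(x)=\nabla f(x)^\top Xx$ has
norm at most $C|X|$. Along a smooth curve in $O(N)$ with $A'(t)=X(t)A(t)$,
\[
f\circ A(t)-f\circ A(0)=\int_0^t(\partial_{X(s)}f)\circ A(s)\,ds .
\]
This is the chain rule if $f$ is smooth, and follows by mollification in general.
So $A\mapsto f\circ A$ is a $C^1$, hence Lipschitz, map from $O(N)$ to $L^2$. With
$A=\varphi(Y)$ and $X=J_Y(E_{ij})$, the derivative of $\overline U\circ\varphi$ in
the direction $E_{ij}$ is
\[
\E[f(\xi)\,\partial_Xf(A\xi)]=\E[f(A^{-1}\xi)\,\partial_Xf(\xi)].
\]
Both factors on the right are bounded Lipschitz functions of $Y$ with values in
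$L^2$.
\end{proof}

\section{Convergence to the optimal antithetics}\label{sec:main}

Let $R=\lfloor N/2\rfloor$. The {\bfseries\itshape antithetic locus} $\mathcal M$
is the set of minimisers of $\overline U$ on the component $SO(N)A_0$. The
algorithm of \cite{BL} adds a restoring force $-2Y$ outside the ball of radius
$\pi\sqrt R$, so it descends the following function.

\begin{definition}
The penalised objective is
\[
V(Y)=\overline U(\varphi(Y))+\max(0,|Y|^2-\pi^2R),
\]
and $d^*=d^*(V)$.
\end{definition}

\begin{theorem}\label{thm:main}
Let $0<\gamma<1$ and $d>d^*$, and assume \textbf{H1} and \textbf{H2}. Let
$\xi_n\in\R^N$ and $\zeta_n\in\so(N)$ be independent standard Gaussian vectors. Set
$Y_1=0$, $A_n=e^{Y_n}A_0$ and, for $n\ge2$,
\[
Y_n=Y_{n-1}-\frac{Z(Y_{n-1},\xi_n)+2Y_{n-1}\mathbf 1_{\{|Y_{n-1}|>\pi\sqrt R\}}}
{n^\gamma}+\sqrt{\frac d{n^\gamma(1-\gamma)\ln n}}\;\zeta_n .
\]
Then $\operatorname{dist}(A_n,\mathcal M)\to0$ in probability. In particular, if
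$\mathcal M=\{A^*\}$, then $A_n\to A^*$ in probability.
\end{theorem}

\begin{proof}
The recursion is \eqref{eq:scheme} with $\eta=Z-\E Z$ and
\[
b(Y)=\nabla(\overline U\circ\varphi)(Y)+2Y\mathbf 1_{\{|Y|>\pi\sqrt R\}} .
\]
The first term is bounded and Lipschitz by Lemma \ref{lem:lie}. The second is a
subgradient of the convex penalty, hence monotone. This gives \textbf{A1} and
\textbf{A2}, while \textbf{H2} gives \textbf{A3}. By Theorem \ref{thm:anneal},
$V(Y_n)\to\min V$ in probability.

Every element of $SO(N)$ rotates $R$ orthogonal planes by angles
$\theta_i\in[-\pi,\pi]$. It therefore equals $e^Y$ with
$|Y|^2=\sum\theta_i^2\le\pi^2R$. So $\min V$ is the minimum of $\overline U$ on
$SO(N)A_0$, and $\min V\le\overline U(A_n)\le V(Y_n)$. The conclusion follows
because $\overline U$ is continuous and $SO(N)A_0$ is compact.
\end{proof}

\begin{remark}
We compare this statement with the one in \cite{BL}.
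\begin{enumerate}
\item We start the recursion at $n=2$ because $\ln1=0$, and we take $\zeta_n$ in
$\so(N)$, the space in which it is added. The penalty is written in \cite{BL} as
$|Y|^2\mathbf 1_{\{|Y|>\pi\sqrt R\}}$. Its jump never enters the recursion, so we
measure the depth on the continuous function with the same gradient.

\item In \cite{BL} the supremum in \eqref{eq:depth} is taken over critical points.
This gives the same number, provided local minima on the sphere $|Y|=\pi\sqrt R$
count as critical. Indeed, for $s>0$ the component of $\{V<V(x)+s\}$ through $x$
contains a local minimum no higher than $x$. The assumption made there that the
critical set has finitely many components is not needed.

\item Any $d>4\Var f(\xi)$ is admissible, as noted in \cite{BL}. Along the segment
from $Y$ to a global minimum of $V$, the penalty never exceeds its initial value,
and $\overline U$ varies by at most $2\Var f(\xi)$.
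\end{enumerate}
\end{remark}

\section{Examples}\label{sec:ex}

\subsection{Asian options and covariance swaps}

If $f$ is locally Lipschitz and $|\nabla f(x)|\le Ce^{C|x|}$, then \textbf{H1}
holds, and so does \textbf{H2} for every $\gamma$. This covers both contracts
priced in \cite{BL}, since each is the positive part of a linear combination of
exponentials of linear forms.

\subsection{Payoffs for which the algorithm fails}

The two payoffs below are bounded, continuous, and $C^1$ off a null set, so they
meet the standing assumptions of \cite{BL}. Let $N=2$ and let $A_0$ be the rotation
by $\pi/2$. We identify $Y$ with a real number $y$, so that $\varphi(y)$ is the
rotation by $\theta=y+\pi/2$.

\medskip\noindent\emph{Without \textbf{H1}.}
Let $f(x)$ be the Cantor distribution function evaluated at $x_1$. Gaussian orthant
probabilities increase strictly with the correlation, so $\overline U$ increases
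strictly with $\cos\theta$. Convergence would thus mean $Y_n\to\pi/2$ modulo
$2\pi$. This is impossible, because $Z=0$ almost surely and so the law of $Y_n$ is
symmetric.

\medskip\noindent\emph{Without \textbf{H2}.}
No moment of fixed order, in particular no bound on the variance, suffices for all
$\gamma$. Fix $a>2$ and, in polar coordinates $(s,\omega)$, let
\[
f=\chi_0(s)\cos\omega+\lambda\chi_1(s)g(\omega).
\]
Here $\chi_0,\chi_1$ are smooth bumps with disjoint supports in $(0,\infty)$, with
$\E\chi_0(|\xi|)^2=2$ and $\chi_1=1$ on an interval. The function $g$ on the circle
is smooth off $0$ and supported within $1/10$ of $\{0,\pi\}$. It equals
$|\omega|^{1-1/a}$ near $0$ and $1$ near $\pi$. Then \textbf{H1} holds, and
$Z=f(s,\omega)\,\partial_\omega f(s,\omega+\theta)$ has bounded moments of every
order below $a$. Since $\overline U=\cos\theta+O(\lambda^2)$, a small $\lambda>0$
places $\mathcal M$ as close to $\theta=\pi$ as we wish. Given $d$, take $\gamma$
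so small that $a\gamma<\min(1,(1-\gamma)/(16d))$, and suppose that $A_n$ approaches
$\mathcal M$ in probability.

For $\theta$ near $\pi$, the law of $Z$ dominates $c|z|^{-a-1}dz$ for large $|z|$,
with $c>0$. Also $\sup_k\E|Y_k|<\infty$, as in Step 2. Let $I=[-\pi-1,-\pi+1]$. It
follows that, for $n-n^{a\gamma}<k\le n$, the event
\[
\mathcal J_k=\{Y_{k-1}\notin I,\ |Y_k+\pi|\le\tfrac12\}
\]
has probability at least $c'n^{-a\gamma}$, with $c'>0$.

On $I$ the term containing $g$ contributes nothing, so $Z$ is bounded and the mean
drift points towards $-\pi$ with strength at least $1/2$. To leave $I$ after
$\mathcal J_k$, the noise accumulated inside $I$ over some stretch of steps, of
total duration $t$, must exceed $1/4+t/2$ in modulus. That noise is sub-Gaussian
with variance parameter at most $2h_nt$. A union over stretches bounds the
conditional probability of leaving by step $n$ by
$Cn^{2a\gamma}e^{-1/(8h_n)}\to0$. The events ``$\mathcal J_k$ occurs and $Y$ then
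stays in $I$ up to step $n$'' are disjoint. Hence $\liminf\PP(Y_n\in I)>0$, which
is a contradiction.

\section{Monte Carlo with a moving antithetic}\label{sec:mc}

The estimator of \cite{BL} uses each matrix as soon as it is available:
\[
S_n=\frac1n\sum_{k=1}^ng_k,\qquad g_k=\frac{f(\xi_k)+f(A_{k-1}\xi_k)}2 .
\]
Its limit theorems are derived there from general martingale results, following
Arouna \cite{Ar}, with fourth moments for the central limit theorem. See \cite{LL}
for a general framework. Rotation invariance allows a shorter argument with second
moments only.

\begin{theorem}
Let $\E f(\xi)^2<\infty$. Let $A_k\in O(N)$ and $\xi_k$ be adapted to a filtration
$(\mathcal F_k)$, with $\xi_k$ standard Gaussian and independent of
$\mathcal F_{k-1}$. Then $S_n\to m$ almost surely. If moreover $\overline U(A_k)$
tends in probability to a constant $u_*$, and
$\sigma_*^2=\frac12(\Var f(\xi)+u_*-m^2)$, then
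\[
\sqrt n\,(S_n-m)\to\mathcal N(0,\sigma_*^2)\ \text{in law},\qquad
\frac1n\sum_{k=1}^ng_k^2-S_n^2\to\sigma_*^2\ \text{in probability}.
\]
\end{theorem}

The extra hypothesis holds whenever $A_k$ tends in probability to a fixed matrix.
It also holds for the algorithm of Theorem \ref{thm:main}, even if the minimiser is
not unique.

\begin{proof}
Given $\mathcal F_{k-1}$, the vector $A_{k-1}\xi_k$ is standard Gaussian. These
vectors are therefore independent and identically distributed. The classical strong
law, applied to each half of $S_n$, gives $S_n\to m$.

The variables $D_k=g_k-m$ are martingale differences. Their squares are uniformly
integrable, since both $f(\xi_k)$ and $f(A_{k-1}\xi_k)$ have the law of $f(\xi)$.
Their conditional variances $v_k=\frac12(\Var f(\xi)+\overline U(A_{k-1})-m^2)$ are
bounded, and so tend to $\sigma_*^2$ in $L^1$. Fix $t$ and let
$\phi_k=\E\exp(it(D_1+\dots+D_k)/\sqrt n)$. The bound
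$|e^{ix}-1-ix+x^2/2|\le\min(x^2,|x|^3)$ gives, uniformly in $k$,
\[
\Big|\phi_k-\Big(1-\frac{t^2\sigma_*^2}{2n}\Big)\phi_{k-1}\Big|
\le\frac{t^2}{2n}\E|v_k-\sigma_*^2|+o(1/n).
\]
Iterating, we obtain $\phi_n\to e^{-t^2\sigma_*^2/2}$.

Finally, the $D_k^2-v_k$ are uniformly integrable martingale differences. Truncate
them at a level $K$ and recentre. The bounded parts are orthogonal, so their average
is $O(K/\sqrt n)$ in $L^2$. The remainders are uniformly small in $L^1$ when $K$ is
large. Thus $\frac1n\sum D_k^2\to\sigma_*^2$ in $L^1$, and the empirical variance
equals $\frac1n\sum D_k^2-(S_n-m)^2$.
\end{proof}

\appendix
\section{Appendix}

These are the three classical inequalities used in Section \ref{sec:anneal}.

\medskip\noindent\textbf{Poincar\'e's inequality} \cite[Section 7.8]{GT}.
Let $O$ be a cube or a connected finite union of open balls, let $O_1\subset O$ be
open and nonempty, and let $1\le q<\infty$. If $u$ is smooth with mean $a$ on
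$O_1$, then
\[
\int_O|u-a|^q\,dx\le C(O,O_1,q)\int_O|\nabla u|^q\,dx .
\]
For $O_1=O$ a cube of side at most $1$, the constant depends only on $q$ and the
dimension. The case of a union follows from that of a ball by comparing means on
the overlaps.

\medskip\noindent\textbf{Analyticity of symmetric Markov semigroups}
\cite[Chapter III]{St}, \cite[Theorem 1.4.2]{Da}.
For $1<q<\infty$, every symmetric Markov semigroup $P_t=e^{tL}$ extends to a
holomorphic family of contractions of $L^q$ on the sector
$|\arg t|<\frac\pi2(1-|2/q-1|)$. By Cauchy's formula,
\begin{equation}\label{eq:stein}
\|LP_t\phi\|_q\le C_q\,t^{-1}\|\phi\|_q\qquad(t>0),
\end{equation}
where $C_q$ depends only on $q$.

\medskip\noindent\textbf{Bernstein's inequality for martingales} \cite{Fr}.
Let $M$ be a finite sum of real martingale differences bounded by $a$, whose
conditional variances add up to at most $v$. Then, for $x>0$,
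\begin{equation}\label{eq:bernstein}
\PP(|M|\ge x)\le2\exp\Big(-\frac{x^2}{2(v+ax)}\Big).
\end{equation}

\begin{thebibliography}{99}

\bibitem{Ar} B. Arouna. Adaptative Monte Carlo method, a variance reduction
technique. \emph{Monte Carlo Methods Appl.} 10 (2004), 1--24.

\bibitem{BL} S. del Ba\~no Rollin and J.-A. L\'azaro-Cam\'{\i}. Antithetic variates
in higher dimensions. arXiv:0902.4211 (2009).

\bibitem{CCFR} L. Chen, T. Coulhon, J. Feneuil and E. Russ. Riesz transform for
$1\le p\le2$ without Gaussian heat kernel bound. arXiv:1510.08275 (2015).

\bibitem{CHS} T.-S. Chiang, C.-R. Hwang and S.-J. Sheu. Diffusion for global
optimization in $\R^n$. \emph{SIAM J. Control Optim.} 25 (1987), 737--753.

\bibitem{Da} E. B. Davies. \emph{Heat Kernels and Spectral Theory}. Cambridge
University Press, 1989.

\bibitem{FGQ} H. Fang, G. Gong and M. Qian. Annealing of iterative stochastic
schemes. \emph{SIAM J. Control Optim.} 35 (1997), 1886--1907.

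\bibitem{FT} N. Fournier and C. Tardif. On the simulated annealing in $\R^d$.
arXiv:2003.06360 (2020).

\bibitem{Fr} D. A. Freedman. On tail probabilities for martingales. \emph{Ann.
Probab.} 3 (1975), 100--118.

\bibitem{GM} S. B. Gelfand and S. K. Mitter. Recursive stochastic algorithms for
global optimization in $\R^d$. \emph{SIAM J. Control Optim.} 29 (1991), 999--1018.

\bibitem{GT} D. Gilbarg and N. S. Trudinger. \emph{Elliptic Partial Differential
Equations of Second Order}, second edition. Springer, 1983.

\bibitem{Hai} M. Hairer. Exponential mixing properties of stochastic PDEs through
asymptotic coupling. \emph{Probab. Theory Related Fields} 124 (2002), 345--380.

\bibitem{Haj} B. Hajek. Cooling schedules for optimal annealing. \emph{Math. Oper.
Res.} 13 (1988), 311--329.

\bibitem{HM} J. M. Hammersley and K. W. Morton. A new Monte Carlo technique:
antithetic variates. \emph{Proc. Cambridge Philos. Soc.} 52 (1956), 449--475.

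\bibitem{HKS} R. Holley, S. Kusuoka and D. Stroock. Asymptotics of the spectral gap
with applications to the theory of simulated annealing. \emph{J. Funct. Anal.} 83
(1989), 333--347.

\bibitem{LL} B. Lapeyre and J. Lelong. A framework for adaptive Monte-Carlo
procedures. arXiv:1001.3551 (2010).

\bibitem{St} E. M. Stein. \emph{Topics in Harmonic Analysis Related to the
Littlewood--Paley Theory}. Princeton University Press, 1970.

\bibitem{TZ} W. Tang and X. Y. Zhou. Simulated annealing from continuum to
discretization: a convergence analysis via the Eyring--Kramers law.
arXiv:2102.02339 (2021).

\bibitem{WZ} Y. Wang and L. Zhu. Non-convex optimization in singular loss
landscapes: selection of minimizers and simulated annealing. arXiv:2612.04186
(2026).

\end{thebibliography}

\end{document}
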